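# Flat Landscapes and Slow Rates for the Geometric Loss in Spherical Dimension Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spherical Rotation Component Analysis (SRCA) fits a $d'$-dimensional sphere to data by minimizing the mean squared distance. We ask how much can be guaranteed about this fit. For multivariate $t$ data with $d'+2$ degrees of freedom, the population loss is the same for every rotation, index set and center, once the radius and the offset of the plane are optimized. By perturbing this law, we realize a small multiple of any smooth compactly supported function as the loss in a given plane, up to an additive constant. As a consequence, finite second moments and a unique minimizer imply no rate of convergence at all. We then find all possible rates, for a fixed plane, when the data are rotation invariant with finite variance, stay away from the true center, and have that center as the unique minimizer. The fitted center converges at rate $n^{-1/(4m-2)}$ for an integer $1\le m\le 2\lfloor (d'+1)/4\rfloor+1$, and every such $m$ occurs with bounded data. In this model, circles and 2-spheres always have the root-$n$ rate, while for 3-spheres the rate can be $n^{-1/10}$.

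*Keywords:* dimension reduction, sphere fitting, M-estimation, multivariate $t$ distribution.

## 1 Introduction

A sphere can describe periodic structure that a linear subspace misses. SRCA (Luo, Purvis and Li, 2022) exploits this by rotating the data, selecting $d'+1$ coordinates, and fitting a sphere under the geometric loss. Theorems 4 and 5 of that paper state that the fit is consistent and asymptotically normal whenever the data have finite second moments and the parameter set is compact. We study how far guarantees of this kind can go.

### 1.1 Motivation: Two Concentric Spheres

Draw a point uniformly from the unit sphere in $\mathbb R^5$ and move it radially, to a radius near $0.397$ or near $1.197$, so that the mean radius is still one. The exact values are in Section 4. The noise is bounded, has mean zero, and favors no direction. The unit sphere is the unique minimizer of the population loss.

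Nevertheless, the fitted center converges at rate $n^{-1/10}$, with a non-normal limit. Asymptotically, halving the error takes 1024 times as much data. Among rotation-invariant laws that avoid the center, this is the worst case in $\mathbb R^5$. Table 1 gives the answer in other dimensions.

| Retained dimension $d'$ | All possible rates |
|---|---|
| 1, 2 | $n^{-1/2}$ |
| 3, 4, 5, 6 | $n^{-1/2},\ n^{-1/6},\ n^{-1/10}$ |
| 7, 8, 9, 10 | $n^{-1/2},\ n^{-1/6},\ \dots,\ n^{-1/18}$ |

**Table 1:** Rates of the fitted center under assumptions (R0)–(R2) of Section 3.3.

### 1.2 Related Literature

It is known that a best-fitting circle need not be unique. Chernov and Lesort (2003) construct finite datasets with any prescribed finite number of optimal circles, and observe spurious minima and nearly flat regions; see also Chernov, Huang and Ma (2013). Our population examples, which exist in every dimension, prescribe the entire loss function and allow any compact set of optimal centers.

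On the statistical side, Berman (1989) studies the large-sample bias of the geometric circle fit, and Al-Sharadqah and Chernov (2009) give small-noise expansions. Li, Mukhopadhyay and Dunson (2022) analyze spherical PCA (SPCA), which uses an algebraic loss. Luo et al. (2022) treat the geometric loss through the conditions of Huber (1967). They regard uniqueness and nondegeneracy of the minimizer as consequences of their assumptions. Our examples show that both must be assumed separately.

The closest results on slow rates concern Fréchet means of data on a known sphere, where the phenomenon is called *smeariness* (Hotz and Huckemann, 2015; Eltzner and Huckemann, 2019). Eltzner (2022) obtains the rate $n^{-1/6}$ for data that avoid a neighborhood of the singularity of the loss, and Pal (2026) studies sharp support thresholds. We borrow from Eltzner the strategy of opening a small hole in a degenerate example. Our estimator is different, and we classify all its rates in the presence of a hole.

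Finally, the integral identity behind our flat example is known in conformal geometry. It is the equation for the extremals of the reversed Hardy–Littlewood–Sobolev inequality (Dou and Zhu, 2015), and its proof by stereographic projection follows Lieb (1983). To our knowledge, its consequences for sphere fitting are new.

## 2 Methodology

Throughout, $d'\ge1$, $k=d'+1\le d$, and the weight matrix of SRCA is the identity. The observations are i.i.d. copies of $X\in\mathbb R^d$, which has mean $\mu$ and finite second moments.

### 2.1 The Geometric Loss Revisited

A rotation and an index set together determine a $k$-dimensional linear subspace $V$, with orthogonal projection $P_V$. The squared distance from $x$ to the sphere with center $\tilde c$ and radius $r$ in $\tilde c+V$ is
$$|P_{V^\perp}(x-\tilde c)|^2+\big(|P_V(x-\tilde c)|-r\big)^2 .$$
Put $c=P_V\tilde c$. In expectation, the best offset is $P_{V^\perp}\tilde c=P_{V^\perp}\mu$, and the best radius is the mean distance
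$$u_V(c)=\mathbb E|P_VX-c| .$$
The remaining loss is
$$L_V(c)=\mathbb E|X-\mu|^2+|c-P_V\mu|^2-u_V(c)^2,\qquad c\in V. \tag{2.1}$$

Like Luo et al. (2022), we fix the plane when studying asymptotics. The coordinates outside it contribute only a sample mean, so we may then take $d=k$ and write
$$L(c)=\operatorname{Var}|X-c|,\qquad u(c)=\mathbb E|X-c|.$$
Let $L_n$ and $u_n$ be the empirical versions. When $L$ has a unique minimizer, $\hat c_n$ denotes any measurable minimizer of $L_n$ over a fixed compact neighborhood of it. One may also restrict the radius to a neighborhood of its optimal value; with probability tending to one, this changes nothing.

### 2.2 Construction of the Examples

Our examples are built in three steps.

**Flatten.** By (2.1), a centered law with $u_V(c)=\sqrt{1+|c|^2}$ has constant loss. We show that this holds for
$$T=G/|G'|,\qquad G\sim N(0,I_d),\quad G'\sim N(0,I_{k+1})\ \text{ independent}.$$
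This is a scaled multivariate $t$ vector with $k+1$ degrees of freedom. Its covariance is $I_d/d'$, and its density is $p_*(x)\propto(1+|x|^2)^{-(d+k+1)/2}$.

**Perturb.** Up to a constant, the operator $(-\Delta)^{(k+1)/2}$ inverts the map from a density to its mean distance function. Applied to a smooth bump, it gives a function that decays at least as fast as $p_*$. We can therefore prescribe small changes of $u_V$ and keep the density positive.

**Puncture.** We remove the mass near the origin and near infinity, and restore finitely many Taylor coefficients of the loss. The sign of the remainder decides whether the origin is still the minimizer.

## 3 Theoretical Results

All proofs are in Appendix A.

### 3.1 Identifiability

The geometric loss can be indifferent to all the choices that SRCA makes.

**Theorem 1.** *If $X=T$, then for every $k$-dimensional subspace $V$ and every $c\in V$,*
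$$L_V(c)=L_*:=\frac{d-d'}{d'} .$$
*Conversely, if every $L_V$ is a constant function, then $X$ has the law of $\mu+aT$ for some $a\ge0$.*

The value $L_*$ is also the loss of $d'$-dimensional PCA. For this law, a sphere of any radius $r\ge1$ can match the best plane, and no sphere does better.

### 3.2 Loss Landscapes

Near the flat law, the shape of the loss is arbitrary.

**Theorem 2.** *Let $V_1,\dots,V_M$ be distinct $k$-dimensional subspaces. Let $f_j\in C^\infty(V_j)$ be supported in $\{|c|\le\rho\}$, and let $\eta>0$. For all sufficiently small $\varepsilon>0$, there is a smooth density $p$ with $p_*/2\le p\le2p_*$, and with the mean and covariance of $T$, such that for every $j$*
$$L_{V_j}(c)=L_*+\varepsilon f_j(c)\quad(|c|\le\rho),\qquad |L_{V_j}(c)-L_*|\le\eta\varepsilon\quad(|c|>\rho).$$
*If $M=1$, we can have $L_{V_1}=L_*+\varepsilon f_1$ on all of $V_1$. If also $d=k$ and $f_1$ is radial, then $p$ can be taken radial.*

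**Corollary 1.** *Among smooth positive densities with the mean and covariance of $T$:*

1. *every nonempty compact subset of a given $V$ occurs as the set of global minimizers of $L_V$;*
2. *for a fixed rotation, every strict ranking of the $\binom dk$ index sets by their optimal losses occurs.*

In particular, one can prescribe any finite number of spurious local minima and their positions.

### 3.3 Asymptotics

From now on $d=k$. The loss is not smooth where a data point meets the center, so one might expect trouble when the data concentrate there. The next theorem shows that minimality already controls this singularity.

**Theorem 3.** *Let $X$ be nonconstant, and let $c_0$ be a local minimizer of $L$. Put $R=|X-c_0|$ and $r_0=\mathbb ER$. Then*
$$r_0\,\mathbb E R^{-1}\le \frac{k}{k-1}.$$
*With $U=(X-c_0)/R$ and $v=\mathbb EU$, we have $L(c_0+h)=L(c_0)+h^TAh+o(|h|^2)$, where*
$$A=I-vv^T-r_0\,\mathbb E\big[(I-UU^T)/R\big].$$
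*If $c_0$ is the unique global minimizer and $A$ is nonsingular, then $\sqrt n(\hat c_n-c_0)\Rightarrow N(0,A^{-1}\Sigma A^{-1})$, where $\Sigma=\operatorname{Cov}\{(R-r_0)(U-v)\}$.*

The limit is the usual sandwich formula. To see what happens when $A$ may be singular, consider a uniformly sampled unit sphere with mean-zero radial noise:

- **(R0)** $X=RU$, where $U$ is uniform on the unit sphere of $\mathbb R^k$, $R>0$ is independent of $U$, $\mathbb ER=1$, and $\sigma^2=\operatorname{Var}R<\infty$.
- **(R1)** The true center $0$ is the unique minimizer of $L$.
- **(R2)** $R\ge r_{\min}$ for some constant $r_{\min}>0$.

The first two assumptions give consistency, but no rate.

**Theorem 4.** *For every $k\ge2$ and every positive sequence $a_n\to0$, there is a law with a smooth positive density that satisfies (R0) and (R1), and for which $\mathbb P(|\hat c_n|>a_n)\to1$.*

With (R2), only finitely many rates remain. They are determined by the numbers
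$$\beta_j=\mathbb E R^{1-2j}\prod_{i=0}^{j-1}\frac{k-1-2i}{k+2i},\qquad j\ge1 .$$

**Theorem 5.** *Assume (R0)–(R2), and let $m$ be the least index with $\beta_m\ne1$. Then*
$$m\le2\lfloor k/4\rfloor+1,$$
*the constant $a=2\binom{1/2}{m}(1-\beta_m)$ is positive, and*
$$\sqrt n\,|\hat c_n|^{2m-2}\,\hat c_n\Rightarrow N\Big(0,\frac{\sigma^2}{km^2a^2}I_k\Big).$$
*Thus, if $\sigma>0$, the error $|\hat c_n|$ is of exact order $n^{-1/(4m-2)}$ in probability.*

The bound on $m$ is sharp in every dimension.

**Theorem 6.** *For every $k\ge2$ and every integer $1\le m\le2\lfloor k/4\rfloor+1$, there is a bounded $R$ that satisfies (R0)–(R2) and has this value of $m$. Its variance can be taken arbitrarily close to $1/d'$.*

Together, Theorems 5 and 6 show that the best rate valid throughout the model (R0)–(R2) is
$$n^{-1/(8\lfloor (d'+1)/4\rfloor+2)} .$$
The noise variance needed to reach this rate tends to zero as the retained dimension grows.

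## 4 An Explicit Example

We now specify the example of Section 1.1.

**Proposition 1.** *Let $k=5$ and $s=3\sqrt5/2$. Let $y_-<1<y_+$ be the roots of $y^2-sy+s-5/4$. Let $R$ take the values $1/y_+$ and $1/y_-$, with probabilities determined by $\mathbb ER=1$. Then $X=RU$ satisfies (R0)–(R2), with $m=3$ and $a=1/8$.*

About a quarter of the observations lie on the inner sphere. Theorem 5 gives
$$\sqrt n\,|\hat c_n|^4\hat c_n\Rightarrow N\big(0,\tfrac{64}{45}\sigma^2I_5\big).$$

For comparison, the SPCA center is the sample version of $\frac12\operatorname{Cov}(X)^{-1}\operatorname{Cov}(X,|X|^2)$. Here and in Theorem 6, its population value is zero and the data are bounded. It therefore converges at rate $n^{-1/2}$ by the delta method. The geometric fit minimizes the in-sample error, yet it estimates the same center far less accurately whenever $m>1$.

## 5 Contribution

We have identified the only family of laws with a flat geometric loss, and shown that every smooth compactly supported landscape occurs near it at small amplitude. General root-$n$ guarantees for SRCA therefore need uniqueness and nondegeneracy as hypotheses. For a fixed plane and finite second moments, these two suffice. For rotation-invariant data that avoid the center, we have determined exactly what is lost without nondegeneracy.

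The lower bounds concern the geometric estimator and are not minimax bounds, as the comparison with SPCA shows. We have not classified the rates for data that avoid the center but lack rotation invariance.

## A Related Proofs

Write $w(c)=\sqrt{1+|c|^2}$. By rotation invariance and scaling, there is a constant $\kappa>0$ such that
$$|x|=\kappa\int_{\mathbb R^k}\frac{1-\cos\langle x,\xi\rangle}{|\xi|^{k+1}}\,d\xi,\qquad x\in\mathbb R^k. \tag{A.1}$$

### A.1 Proof of Theorem 1

Identify $V$ with $\mathbb R^k$. The density of $P_VT$ is proportional to $w^{-2k-1}$. Under stereographic projection, the uniform measure on $\mathbb S^k$ corresponds to a multiple of $w(x)^{-2k}dx$, and chordal distance corresponds to $2|x-c|/(w(x)w(c))$. The mean chordal distance from a given point of $\mathbb S^k$ does not depend on that point. Hence
$$\int|x-c|\,w(x)^{-2k-1}dx=Cw(c).$$
So $u_V$ is a multiple of $w$. Since $u_V(c)/|c|\to1$ at infinity, $u_V=w$. Now (2.1) gives $L_V=d/d'-1$.

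Conversely, suppose that $\mu=0$ and every $L_V$ is constant. Then $u_V(c)=\sqrt{a_V^2+|c|^2}$ with $a_V=u_V(0)$. This is the mean distance function of $a_VP_VT$.

The mean distance function determines the law. Indeed, for laws $Q_1,Q_2$ with mean distance functions $u_1,u_2$ and characteristic functions $\phi_1,\phi_2$, formula (A.1) gives the energy identity (Székely and Rizzo, 2013)
$$\int(u_1-u_2)\,d(Q_1-Q_2)=-\kappa\int|\phi_1-\phi_2|^2|\xi|^{-k-1}d\xi .$$
Thus $P_VX$ has the law of $a_VP_VT$. Any two lines through the origin lie in a common $V$, so $X$ has the same variance in all directions, and $a_V$ does not depend on $V$. The Cramér–Wold theorem finishes the proof. ∎

### A.2 Proof of Theorem 2 and Corollary 1

Use the convention $\widehat H(\xi)=\int e^{-i\langle x,\xi\rangle}H(x)dx$. For real $H\in C_c^\infty(\mathbb R^d)$, define
$$\widehat{q_H}(\xi)=-\frac{|\xi|^{k+1}\widehat H(\xi)}{\kappa(2\pi)^k},\qquad H_V(c)=\int_{V^\perp}H(c+y)\,dy .$$

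**Lemma 1.** *The function $q_H$ is real and smooth. For $H$ supported in a fixed ball,*
$$\|q_H/p_*\|_\infty+\|q_H\|_{C^2}\le C\|H\|_{C^{d+k+4}} .$$
*All moments of $q_H$ of order at most two vanish. For every $k$-dimensional $V$ and every $c\in V$,*
$$\int|P_Vx-c|\,q_H(x)\,dx=H_V(c).$$

*Proof.* Smoothness and the $C^2$ bound follow from Fourier inversion. If $k$ is odd, $q_H$ is a multiple of $\Delta^{(k+1)/2}H$ and is supported in the same ball as $H$. If $k$ is even, the inverse Fourier transform of $|\xi|^{k+1}$ equals a multiple of $|x|^{-d-k-1}$ away from the origin. Then $|q_H(x)|\le C\|H\|_\infty|x|^{-d-k-1}$ for large $|x|$. In both cases the bound on $q_H/p_*$ follows.

In particular, $(1+|x|^2)q_H$ is integrable. Since $\widehat{q_H}(\xi)=O(|\xi|^3)$ at zero, the stated moments vanish. By (A.1) and Fubini's theorem,
$$\int|P_Vx-c|\,q_H(x)\,dx=-\kappa\int_V\frac{e^{i\langle c,\xi\rangle}\widehat{q_H}(\xi)}{|\xi|^{k+1}}d\xi=\frac1{(2\pi)^k}\int_Ve^{i\langle c,\xi\rangle}\widehat H(\xi)\,d\xi .$$
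The restriction of $\widehat H$ to $V$ is the Fourier transform of $H_V$, so this equals $H_V(c)$. ∎

For small $H$, the function $p=p_*+q_H$ is therefore a density with the mean and covariance of $T$. By (2.1), its loss is
$$L_V=L_*+w^2-(w+H_V)^2. \tag{A.2}$$

Put $h_j=\sqrt{w^2-\varepsilon f_j}-w$ on $V_j$. This function is supported in $\{|c|\le\rho\}$, and each of its $C^\ell$ norms is $O(\varepsilon)$. Let $\varphi_j$ be a smooth probability density supported in the unit ball of $V_j^\perp$, omitted if $d=k$. Set
$$B_j(x)=h_j(P_{V_j}x)\,\varphi_j(P_{V_j^\perp}x).$$
Then $(B_j)_{V_j}=h_j$. For $M=1$, the choice $H=B_1$ proves the theorem, including the radial case.

For $M>1$, we move the bumps apart and spread them out. Since the subspaces are distinct and have equal dimension, there are unit vectors $z_j\in V_j^\perp$ with
$$\delta:=\min_{i\ne j}|P_{V_i}z_j|>0.$$
For $\Lambda>\max\{\rho+2,(2\rho+1)/\delta\}$, set
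$$H(x)=\sum_{j=1}^M\frac1{\log\Lambda}\int_\Lambda^{\Lambda^2}B_j(x-sz_j)\,\frac{ds}s .$$
The $i$th summand contributes exactly $h_i$ to $H_{V_i}$. Write $H_{V_i}=h_i+e_i$.

A summand with $j\ne i$ contributes at $c$ only for those $s$ with $|c-sP_{V_i}z_j|\le\rho+1$. These $s$ lie in an interval of length at most $2(\rho+1)/\delta$, and for each of them $|c|>\rho$ and $w(c)\le2s$. Hence $e_i=0$ on $\{|c|\le\rho\}$, and
$$|e_i(c)|\le\frac{C\varepsilon}{w(c)\log\Lambda},$$
where $C$ does not depend on $\Lambda$ or on small $\varepsilon$.

By (A.2), the loss equals $L_*+\varepsilon f_i$ on the ball. Outside the ball it is within $C'\varepsilon/\log\Lambda$ of $L_*$. Fix $\Lambda$ with $C'/\log\Lambda\le\eta$. Lemma 1 then gives $|q_H|\le p_*/2$ for all small $\varepsilon$. This proves Theorem 2.

For part 1 of the corollary, choose a smooth $\phi\ge0$ that vanishes exactly on the given compact set. Choose a smooth compactly supported $\chi$ with values in $[0,1]$ that equals one near the set. Apply Theorem 2 with $M=1$ and $f_1=-\chi e^{-\phi}$.

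For part 2, let the $V_j$ be the coordinate subspaces and take $\eta=1/2$. Choose the $f_j$ so that their minima are distinct negative integers in the desired order. ∎

### A.3 Proof of Theorem 3

Translate so that $c_0=0$, and let $U'$ be a uniform unit vector. Minimality gives $u(c)^2\le r_0^2+|c|^2-2\langle\mu,c\rangle$ for small $c$. Averaging over $c=tU'$ and using Jensen's inequality,
$$\mathbb E\,u(tU')-r_0\le\sqrt{r_0^2+t^2}-r_0\le \frac{t^2}{2r_0}.$$
For fixed $x$, the quantity $(\mathbb E|x-tU'|-|x|)/t^2$ is nonnegative. As $t\to0$ it tends to $(k-1)/(2k|x|)$, which is infinite at $x=0$. Fatou's lemma gives the bound on $\mathbb ER^{-1}$.

For $x\ne0$, put $\Delta_c(x)=|x-c|-|x|+\langle x/|x|,c\rangle$. Convexity, the triangle inequality, and $2|x||x-c|\le|x|^2+|x-c|^2$ give
$$0\le\Delta_c(x)\le\min\{2|c|,\ |c|^2/(2|x|)\}. \tag{A.3}$$
By dominated convergence,
$$u(c)=r_0-\langle v,c\rangle+\tfrac12c^T\,\mathbb E[(I-UU^T)/R]\,c+o(|c|^2).$$
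Substitute this into (2.1). The linear term must vanish, so $\mu=r_0v$, and the quadratic term is $c^TAc$.

The limit law follows from the next lemma, which we also use for Theorems 4 and 5. Put
$$Z_n=n^{-1/2}\sum_{i=1}^n(R_i-r_0)(U_i-v).$$
The summands have mean $\mu-r_0v=0$, so $Z_n\Rightarrow Z\sim N(0,\Sigma)$.

**Lemma 2.** *(a) For every positive sequence $b_n\to0$, uniformly in $|c|\le b_n$,*
$$L_n(c)-L_n(0)=L(c)-L(0)-2n^{-1/2}\{\langle Z_n,c\rangle+|c|\,o_P(1)\}.$$

*(b) Suppose that $0$ is the unique minimizer and $L(c)-L(0)=Q(c)(1+o(1))$ as $c\to0$. Here either $Q(c)=a|c|^{2m}$ with $a>0$, or $m=1$ and $Q$ is a positive definite quadratic form. Then $n^{1/(4m-2)}\hat c_n$ converges in distribution to the solution $h$ of $\nabla Q(h)=2Z$.*

*Proof.* (a) The functions $\Delta_c/|c|$ form a VC-subgraph class. To see this, put $F=y|c|+|x|-\langle x/|x|,c\rangle$. The subgraph $\{(x,y):y<\Delta_c(x)/|c|\}$ equals
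$$\{F<0\}\cup\{F^2<|x-c|^2\},$$
and each of these sets is the positivity set of a function in a fixed finite-dimensional space.

By (A.3), the subclass with $0<|c|\le b_n$ has envelope $\min\{2,b_n/(2|x|)\}$, which tends to zero in $L^2$. For a VC-subgraph class, the expected supremum of the empirical process is at most the $L^2$ norm of the envelope times a constant depending on the VC index (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1).

Write $D_n=u_n(c)-u_n(0)$ and $D=u(c)-r_0$, and let bars denote sample means. We obtain, uniformly in $|c|\le b_n$,
$$D_n-D=-\langle\bar U-v,c\rangle+|c|\,o_P(n^{-1/2}),\qquad D=-\langle v,c\rangle+o(|c|).$$
We also have $L_n(c)-L_n(0)=|c|^2-2\langle\bar X,c\rangle-2\bar RD_n-D_n^2$. Subtracting the population version leaves
$$-2\big\langle\bar X-\mu-(\bar R-r_0)v-r_0(\bar U-v),\,c\big\rangle+|c|\,o_P(n^{-1/2}).$$
Since $\mu=r_0v$, the first vector in the inner product is $n^{-1/2}Z_n$.

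(b) The function $L_n$ converges to $L$ uniformly on compact sets, so $\hat c_n\to0$ in probability. Put $\tau_n=n^{-1/(4m-2)}$. Choose $b_n\to0$ so slowly that $b_n/\tau_n\to\infty$ and $\mathbb P(|\hat c_n|\le b_n)\to1$. Part (a) and $L_n(\hat c_n)\le L_n(0)$ give $\hat c_n=O_P(\tau_n)$. Uniformly for $h$ in compact sets,
$$\tau_n^{-2m}\{L_n(\tau_nh)-L_n(0)\}=Q(h)-2\langle Z_n,h\rangle+o_P(1).$$
The limit process is continuous and has a unique minimizer, given by $\nabla Q(h)=2Z$. Since the rescaled minimizers are tight, they converge to it in distribution (ibid., Theorem 3.2.2). ∎

Taking $Q(c)=c^TAc$ completes the proof of Theorem 3. ∎

### A.4 Proof of Theorem 4

Choose $b_n\downarrow0$ with $a_n/b_n\to0$. For each $j$, choose a smooth radial $\phi_j\ge0$ that vanishes exactly on $\{|c|\le b_j\}$ and has $\|\phi_j\|_{C^j}\le2^{-j}b_j$. Then $\phi=\sum_j\phi_j$ is smooth, vanishes only at zero, and satisfies $\phi\le2^{-n}b_n$ on $\{|c|\le b_n\}$.

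Apply Theorem 2 with $f_1=-\chi e^{-\phi}$, where $\chi$ is a radial cutoff as in Section A.2. The resulting law is rotation invariant, and $0$ is its unique minimizer. For large $n$,
$$0\le L(c)-L(0)\le2^{-n}b_n\qquad(|c|\le b_n).$$

By Lemma 2(a), at the point $c=b_nZ_n/|Z_n|$,
$$L_n(c)-L_n(0)=-2b_nn^{-1/2}(|Z_n|+o_P(1)).$$
For any fixed $C$, the same lemma gives $L_n(c)-L_n(0)\ge-o_P(b_nn^{-1/2})$ uniformly on $\{|c|\le Ca_n\}$. The limit of $Z_n$ is a nondegenerate normal vector, so $\mathbb P(|\hat c_n|>Ca_n)\to1$. Since $C$ is arbitrary, we may rescale the law to have $\mathbb ER=1$. ∎

### A.5 Proof of Theorem 5

Let $\theta$ be the first coordinate of a uniform unit vector $U'$. Its density on $(-1,1)$ is $\gamma(1-y^2)^{(k-3)/2}$, where $\gamma=\Gamma(k/2)/(\sqrt\pi\,\Gamma((k-1)/2))$.

Consider a rotation-invariant law whose first coordinate has density $g$, and write $u(t)$ for $u(c)$ with $|c|=t$. We have
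$$|x|=\frac{\mathbb E|\langle x,U'\rangle|}{\mathbb E|\theta|},\qquad \mathbb E|X_1-y|-\mathbb E|X_1|=2\int_0^{|y|}(|y|-z)g(z)\,dz .$$
Conditioning on $U'$ therefore gives
$$u(t)=u(0)+(\mathcal Kg)(t),\qquad(\mathcal Kg)(t)=\frac2{\mathbb E|\theta|}\,\mathbb E\int_0^{t|\theta|}(t|\theta|-z)g(z)\,dz. \tag{A.4}$$
The operator $\mathcal K$ preserves positivity, uses only the values of $g$ on $[0,t]$, and sends $z^\ell$ to a positive multiple of $t^{\ell+2}$.

For $X=RU$ and for $T$, the first coordinates have densities
$$g(z)=\gamma\,\mathbb E\Big[R^{-1}\Big(1-\frac{z^2}{R^2}\Big)^{\frac{k-3}2}\mathbf 1_{R>|z|}\Big],\qquad g_*(z)=\frac{\gamma k}{k-1}(1+z^2)^{-\frac{k+2}2}. \tag{A.5}$$
Under (R2), both are power series in $z^2$ near zero. The ratio of their coefficients of $z^{2j-2}$ is
$$\frac{k-1}{k}\,\mathbb ER^{1-2j}\prod_{i=1}^{j-1}\frac{k-1-2i}{k+2i}=\beta_j .$$
Section A.1 shows that $1+\mathcal Kg_*=\sqrt{1+t^2}$. Hence, for small $t$,
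$$u(t)=1+\sum_{j\ge1}\binom{1/2}{j}\beta_jt^{2j}.$$

Put $J=\lfloor k/2\rfloor+1$. In the product defining $\beta_J$, the last numerator is $0$ or $-1$ and all the others are positive. So $\beta_J\le0$, which shows that $m$ exists and $m\le J$. Moreover,
$$L(c)-L(0)=1+t^2-u(t)^2=at^{2m}+O(t^{2m+2}).$$
The constant $a$ is nonzero by the definition of $m$, and positive by (R1).

If $m=J$, then $1-\beta_m>0$, so $\binom{1/2}{J}>0$ and $J$ is odd. Thus $m$ is at most the largest odd integer not exceeding $J$, which is $2\lfloor k/4\rfloor+1$.

Finally, $v=0$ and $\Sigma=\sigma^2I_k/k$. In Lemma 2(b) the limit solves $ma|h|^{2m-2}h=Z$, which gives the stated law. ∎

### A.6 Proof of Theorem 6

Put $N=m-1\le2\lfloor k/4\rfloor$. Then $2N\le k$, and $2N\le k-2$ if $N$ is odd.

**Step 1: a law with full support.** Choose a smooth, radial, compactly supported $f$ such that $f(c)=|c|^{2m}-1$ for $|c|\le1/2$, and $f\ge4^{-m}-1$ elsewhere. Fix a small $\varepsilon$, and let $p$ be the radial density of Section A.2 with $L=L_*+\varepsilon f$. By Lemma 1, $p$ is $C^2$-close to $p_*$, so it is a decreasing function of $|x|$ near zero.

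For small $\delta>0$, we remove the parts of $p$ on $\{|x|<\delta\}$ and on $\{|x|>1/\delta\}$. Denote their first-coordinate marginals by $g_{\rm in}$ and $g_{\rm out}$. Below, $o(1)$ refers to $\delta\to0$. Taylor polynomials are taken at zero and have degree less than $N$ in $z^2$; they are zero if $N=0$.

**Step 2: the inner part.** Let $b(x)=(1-x)_+^{\alpha}$ for $x\ge0$, where $\alpha=(k-1)/2$. Let $E(x)$ be the remainder after its Taylor terms of degree less than $N$.

For $N\ge1$ we have $\alpha-N+1\ge1/2$. Thus $b^{(N-1)}$ is absolutely continuous, and almost everywhere
$$b^{(N)}(x)=(-1)^N\alpha(\alpha-1)\cdots(\alpha-N+1)(1-x)^{\alpha-N}\mathbf 1_{x<1}.$$
It follows that:

- If $N$ is even, including $N=0$, then $E\ge0$.
- If $N$ is odd, then $b^{(N)}$ is bounded, so $E(x)\ge-Cx^N$.
- If $N\ge1$, then $|E(x)|\le C\min\{x^N,x^{N-1}\}\le Cx^{N-1/2}$.

The indicator of the ball of radius $s$ has marginal $\omega s^{k-1}b(z^2/s^2)$, where $\omega$ is the volume of the unit ball in $\mathbb R^{k-1}$. Since $p$ is decreasing near zero,
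$$p(x)\mathbf 1_{|x|<\delta}=\int_{(0,\delta]}\mathbf 1_{|x|<s}\,d\nu(s)$$
for a positive measure $\nu$ of mass $p(0)$. Integrating over $s$, we can write $g_{\rm in}$ as a polynomial of degree less than $N$ in $z^2$ plus a remainder $E_{\rm in}$.

The coefficients of this polynomial are $O(\delta)$, because $k-1-2j\ge1$ for $j<N$. The first two bounds on $E$, with $k-1-2N\ge1$ for odd $N$, give
$$E_{\rm in}(z)\ge-C\delta z^{2N}. \tag{A.6}$$
For $N\ge1$, the third bound and $k\ge2N$ give
$$|E_{\rm in}(z)|\le C|z|^{2N-1}. \tag{A.7}$$

**Step 3: the outer part and the correction.** By the first formula in (A.5), the Taylor coefficients of $g_{\rm out}$ are $o(1)$. On $|z|\le1/2$, its remainder is at most $o(1)z^{2N}$ in absolute value.

We choose a bounded radial function $q$, supported in $\{1\le|x|\le2\}$, that matches the removed parts in three respects: total mass, integral against $|x|$, and Taylor polynomial of the marginal. By (A.5), these $N+2$ conditions prescribe nonzero multiples of
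$$\int q(x)|x|^\ell dx,\qquad \ell\in\{0,1\}\cup\{-1-2j:0\le j<N\}.$$
The multiples are nonzero because $\binom{(k-3)/2}{j}\ne0$ for $j<N$. The powers $|x|^\ell$ are linearly independent on the annulus, so there is a unique solution $q$ in their span. The prescribed values tend to zero, hence $\|q\|_\infty=o(1)$. On $|z|\le1/2$, the Taylor remainder of the marginal of $q$ is then also at most $o(1)z^{2N}$ in absolute value.

For small $\delta$, the function
$$p_\delta=p\,\mathbf 1_{\delta\le|x|\le1/\delta}+q$$
is a radial probability density. Denote its marginal, mean distance and loss by $g_\delta$, $u_\delta$ and $L_\delta$, and those of $p$ by $g$, $u$ and $L$. By construction, $u_\delta(0)=u(0)$.

**Step 4: the origin is still the unique minimizer.** The polynomial terms cancel in $g_\delta-g$. By (A.6),
$$g_\delta(z)-g(z)\le o(1)z^{2N}\qquad(|z|\le1/2).$$
Since $\mathcal K$ preserves positivity, $u_\delta(t)-u(t)\le o(1)t^{2m}$ for $t\le1/2$. For $t=|c|\le1/2$ and small $\delta$, this gives
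$$L_\delta(c)-L_\delta(0)=\varepsilon t^{2m}-\big(u_\delta(t)^2-u(t)^2\big)\ge\tfrac12\varepsilon t^{2m}. \tag{A.8}$$

Next, $L(c)$ is the variance of $|X-c|-|c|$, which is at most $|X|$ in absolute value. Since $\int(1+|x|^2)|p_\delta-p|\to0$, we have $L_\delta\to L$ uniformly on $\mathbb R^k$. For $|c|\ge1/2$ we know that $L(c)-L(0)\ge\varepsilon4^{-m}$. Hence $0$ is the unique global minimizer of $L_\delta$ for small $\delta$.

**Step 5: the order is exactly $2m$.** By Section A.5, $L_\delta(c)-L_\delta(0)$ is a power series in $t^2$ near zero. By (A.8), its leading power is at most $2m$. If $N\ge1$, then (A.7) and (A.4) show that it is $O(t^{2m-1})$. So the leading power is exactly $2m$, which is also clear when $N=0$.

Finally, divide the data by $u(0)=\sqrt{1+\varepsilon}$, so that $\mathbb ER=1$. Then (R0)–(R2) hold with the required $m$, and
$$\sigma^2=\frac{1/d'-\varepsilon+o(1)}{1+\varepsilon}.$$
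This is arbitrarily close to $1/d'$ when $\varepsilon$, and then $\delta$, are small. ∎

### A.7 Proof of Proposition 1

The moments $M_j=\mathbb ER^{-j}$ satisfy $M_{-1}=M_0=1$ and $M_{j+2}=sM_{j+1}-(s-5/4)M_j$. Hence
$$M_1=\frac54,\qquad M_2=\frac{s+5}4,\qquad M_3=\frac{s^2}4+\frac{25}{16}=\frac{35}8 .$$
Thus $\beta_1=\beta_2=1$ and $\beta_3=0$, which gives $m=3$ and $a=1/8$. It remains to prove (R1).

View the marginals in (A.5) as functions of $z^2$. The function $g_*$ is positive and strictly convex. Since $k=5$, the function $g$ is continuous and has three linear pieces. The first piece is the tangent to $g_*$ at zero, because $\beta_1=\beta_2=1$. The last piece is zero. On the middle piece, $g-g_*$ is strictly concave. So for $z>0$, we have $g<g_*$ outside at most one compact interval $[z_1,z_2]\subset(0,\infty)$.

Put $F(y)=\mathbb E|X_1-y|-\mathbb E|T_1-y|$. Then $F''=2(g-g_*)$. Symmetry and $\mathbb E|X|=\mathbb E|T|=1$ give $F(0)=F'(0)=0$, and $F(y)\to0$ as $y\to\infty$. In particular, $F$ cannot be strictly concave on all of $(0,\infty)$, so the interval $[z_1,z_2]$ is nonempty.

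Strict concavity now gives $F<0$ on $(0,z_1]$ and on $[z_2,\infty)$. Convexity gives $F<0$ between them. By (A.4),
$$u(t)-\sqrt{1+t^2}=\frac{\mathbb EF(t|\theta|)}{\mathbb E|\theta|}<0\qquad(t>0).$$
Hence $L(c)>L(0)$ for every $c\ne0$. ∎
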